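\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{propertyone}{Property 1}
\newtheorem*{propertytwo}{Property 2A}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{On the sufficiency of controlling for all confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
VanderWeele and Shpitser [\textit{Ann.\ Statist.} \textbf{41} (2013) 196--220]
call a covariate a confounder when it belongs to some minimally sufficient
adjustment set. Their main theorem is that on every causal diagram the
confounders together form a sufficient adjustment set. We prove this directly
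from the structural equations. Each ancestor of the exposure or the outcome is
made to pass on copies of the covariates that precede it, and one elementary
rule of conditional independence then gives the result. The proof needs neither
d-separation, nor moral graphs, nor either direction of the backdoor criterion.
It also applies to the conditional version of the definition. As in the original
proof, sufficiency must be a consequence of the diagram. We show by example that
the statement is false if sets made sufficient by numerical cancellation are
admitted, even when the distribution is faithful.
\end{abstract}

\section{Introduction}

Epidemiologists and statisticians often describe the analysis of an
observational study as a matter of controlling for all of the confounders. It is
not obvious that any definition of a ``confounder'' makes this advice correct,
since enlarging a set of covariates that removes confounding can bring
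confounding back [Greenland, Pearl and Robins (1999)]. VanderWeele and Shpitser
(2013) compared six definitions and recommended one, close to that of Robins and
Morgenstern (1987), under which a confounder is a member of some minimally
sufficient adjustment set. The other five are rejected by means of
counterexamples. The case for the recommended one is their main theorem,
Proposition~4, whose substance is that the union of all minimally sufficient
adjustment sets is sufficient.

The arguments we know for this result all begin by replacing the counterfactual
condition with a graphical one. This takes two theorems: the validity of the
backdoor criterion [Pearl (1995)] and its converse [Shpitser, VanderWeele and
Robins (2010)]. VanderWeele and Shpitser (2013) then choose a minimal sufficient
set of parents of the exposure and reroute paths at their colliders, in several
cases. The shortest alternative we know uses a third theorem, which equates
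d-separation with separation in the moral graph of an ancestral set [Lauritzen
et al.\ (1990), Lauritzen (1996), Proposition~3.25]. It follows that minimal
separators consist of ancestors of the two nodes being separated, and that among
sets of such ancestors every superset of a separator is a separator [Acid and
de~Campos (1996), Tian, Paz and Pearl (1998)]. The result is then immediate.
Moral graphs can be avoided by rerouting walks, as in Lemma~1 of van der Zander,
Li\'skiewicz and Textor (2019). The closely related disjunctive cause criterion
[VanderWeele and Shpitser (2011)] has likewise been derived from the theory of
inducing paths [Richardson, Robins and Wang (2018), Guo, Lundborg and Zhao
(2022)].

In this paper we show that all three theorems can be dispensed with, and that no
analysis of blocked paths is needed in their place. A set that is sufficient for
a diagram removes confounding in every model on that diagram. We apply this to a
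model in which the exposure and the outcome record the covariates that we wish
to add. The two facts about ancestors just mentioned then follow in a single
step. Those facts are known, and our contribution is the proof. We also give an
example showing why ``sufficient'' has to be read as it is in the original
proof.

\section{Notation and framework}\label{sec:notation}

Let $G$ be a finite directed acyclic graph with an exposure $A$ and an outcome
$Y\ne A$. We write $\Pa(V)$ for the parents of a node $V$ and $\An(V)$ for its
ancestors, including $V$ itself. Some of the nodes other than $A$ and $Y$,
measured or not, are called \emph{covariates}. We require only that every parent
of $A$ is a covariate and that no descendant of $A$ is one. The pre-exposure
variables meet these requirements. A set of nodes also stands for the vector of
its variables.

Following Pearl (1995), a \emph{model on $G$} gives each node $V$ a (standard
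Borel) state space and a measurable structural equation
\[
V=f_V(\Pa(V),\varepsilon_V),
\]
with mutually independent errors $\varepsilon_V$. The diagram places no other
restriction on the model: a variable may be a vector or a constant, and a
function may ignore some of its arguments. The counterfactual outcome $Y_a$ is
obtained by solving the equations after replacing the equation for $A$ by $A=a$.

A set $S$ of covariates is \emph{sufficient in a model} if $Y_a\indep A\mid S$
in that model for every value $a$. It is \emph{sufficient for $G$}, or simply
\emph{sufficient}, if it is sufficient in every model on $G$. It is
\emph{minimally sufficient} if it is sufficient and none of its proper subsets
is.

VanderWeele and Shpitser (2013) do not distinguish the first two notions in
their wording, but their argument concerns sufficiency for $G$. The proof of
their Proposition~4 takes an open backdoor path to contradict sufficiency. In
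their Proposition~7 the same step is justified by Theorem~5 of Shpitser,
VanderWeele and Robins (2010), whose hypothesis is that adjustment is valid in
every model. We return to single models in Section~\ref{sec:extensions}.

We will use the rule known as weak union [Dawid (1979)]. For measurable
functions $g$ and $h$,
\begin{equation}\label{eq:wu}
E\indep F\mid Z\qquad\text{implies}\qquad E\indep F\mid (Z,g(E),h(F)).
\end{equation}
Indeed, the left-hand side says that the conditional law of $E$ given $(F,Z)$ is
a function of $Z$. It is then also a function of $(Z,h(F))$, so that
$E\indep F\mid(Z,h(F))$. The same step with $E$ and $F$ exchanged gives
\eqref{eq:wu}.

\section{The definition of a confounder and two properties}

The following is Definition~4 of VanderWeele and Shpitser (2013).

\begin{definition}\label{def:conf}
The \emph{confounders} for the effect of $A$ on $Y$ are the covariates that
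belong to at least one minimally sufficient set.
\end{definition}

They ask that the confounders be enough when taken together, and that each be
needed in some context. We keep their labels for these two requirements.

\begin{propertyone}
The set of all confounders is sufficient.
\end{propertyone}

\begin{propertytwo}
For each confounder $C$ there is a set $X$ of covariates such that $X\cup\{C\}$
is sufficient and $X$ is not.
\end{propertytwo}

\section{Properties of the definition}\label{sec:main}

Put $K=\An(A)\cup\An(Y)$. We first show that a sufficient set stays sufficient
when its members outside $K$ are dropped and any covariates in $K$ are added.

\begin{proposition}\label{prop:copy}
If $S$ is sufficient and $T$ is a set of covariates with
$S\cap K\subseteq T\subseteq K$, then $T$ is sufficient.
\end{proposition}

\begin{proof}
Fix a model on $G$ and a value $a$. For $V\in K$, let $T_V$ consist of the
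members of $T$ that have a directed path to $V$, possibly of length zero, using
no edge out of $A$. Every member of $T$ has a directed path to $A$ or $Y$, which
we may stop when it first reaches one of them. Hence $T_A\cup T_Y=T$.

With the same errors, define new variables
\[
V'=(V,T_V)\quad\text{for }V\in K,\qquad\qquad V'=0\quad\text{for }V\notin K.
\]
These form a model on $G$, as follows. The parents of a node $V\in K$ lie in
$K$, so $V'$ can compute $V$ by applying $f_V$ to their first coordinates and to
$\varepsilon_V$. Each member of $T_V$ other than $V$ itself lies in $T_P$ for
some parent $P\ne A$, and $V'$ copies it from one such $P'$.

In the new model, set $A'$ to any value $a'$ with first coordinate $a$. The
first coordinates then solve the original equations with $A$ set to $a$. The
copies are unchanged, because no member of $T$ descends from $A$ and nothing is
copied from $A'$. Thus $Y'_{a'}=(Y_a,T_Y)$. Since $S$ is sufficient in the new
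model,
\[
(Y_a,T_Y)\indep(A,T_A)\mid S',\qquad\text{where } S'=(V':V\in S).
\]
By \eqref{eq:wu}, $Y_a\indep A\mid(S',T_A,T_Y)$. Here $T_A\cup T_Y=T$, and $S'$
is a function of $T$ because $S\cap K\subseteq T$. Therefore
$Y_a\indep A\mid T$.
\end{proof}

Intuitively, once a covariate has been made part of the exposure or of the
outcome, weak union says that it is safe to condition on it. Consider the
diagram $A\leftarrow C_1\to C_3\leftarrow C_2\to Y$ with the further edges
$A\to Y$ and $C_3\to Y$. The set $\{C_1\}$ is sufficient whatever the outcome
records, and the outcome can record $C_3$. So $\{C_1,C_3\}$ is sufficient, and
we never have to ask which paths the collider $C_3$ opens. Without the edge
$C_3\to Y$, the value of $C_3$ could reach neither $A$ nor $Y$. That is the
familiar M-bias diagram, in which the empty set is sufficient and $\{C_3\}$ is
not.

We can now prove Proposition~4 of VanderWeele and Shpitser (2013).

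\begin{proposition}\label{prop:main}
Properties 1 and 2A hold under Definition~\ref{def:conf}, whatever the causal
diagram.
\end{proposition}

\begin{proof}
In any model, $(Y_a,\Pa(A))$ is a function of the errors other than
$\varepsilon_A$, whereas $A$ is a function of $\Pa(A)$ and $\varepsilon_A$. So
$\Pa(A)$ is sufficient, and it contains a minimally sufficient set $S_0$.

If $S$ is minimally sufficient, then $S\cap K$ is sufficient by
Proposition~\ref{prop:copy}, and so $S\subseteq K$. The set $U$ of all
confounders therefore satisfies $S_0\subseteq U\subseteq K$. By
Proposition~\ref{prop:copy} again, $U$ is sufficient, which is Property~1. For
Property~2A, choose a minimally sufficient set $S$ containing $C$ and take
$X=S\setminus\{C\}$.
\end{proof}

\section{Some implications, a counterexample and an extension}
\label{sec:extensions}

Proposition~\ref{prop:main} can be restated in graphical terms. A set of
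covariates that blocks all backdoor paths from $A$ to $Y$ is sufficient for $G$
[Pearl (1995)], and a set that is sufficient for $G$ blocks all such paths
[Shpitser, VanderWeele and Robins (2010), Corollary~2 and Theorem~5]. So the
union of the minimal sets of covariates satisfying the backdoor criterion also
satisfies it. The result thus carries over to any interpretation of causal
diagrams in which that criterion characterizes sufficiency. The two cited
theorems serve only for this translation and were not used in
Section~\ref{sec:main}.

One may also fix a single model $M$, say with a binary exposure, and read
``sufficient'' as ``sufficient in $M$'' throughout Definition~\ref{def:conf} and
the two properties. The original proof then presupposes that every set
sufficient in $M$ blocks all backdoor paths. Under that assumption Pearl's
theorem shows that the sets sufficient in $M$ are exactly those sufficient for
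$G$. The minimally sufficient sets and the confounders are then the same under
both readings, and Proposition~\ref{prop:main} gives both properties in $M$.

Some such assumption is necessary. Guo, Lundborg and Zhao (2022) obtain it by
assuming faithfulness of the counterfactual distribution. Faithfulness in the
ordinary sense, that every conditional independence among the variables of $G$
corresponds to a d-separation, is not enough.

\begin{proposition}\label{prop:example}
There is a model $M$, with distribution faithful to its diagram, in which the
union of the sets that are minimally sufficient in $M$ is not sufficient in $M$.
\end{proposition}

\begin{proof}
Let the edges be $A\to Y$ and, for $i=1,2,3$, $C_i\to A$ and $C_i\to Y$. Let
$C_1,C_2,C_3,\varepsilon_A,\varepsilon_Y$ be independent centered normal
variables with variances $1,1,1,1,2$, and put
\[
A=C_1+C_2+C_3+\varepsilon_A,\qquad Y=3A+C_1+C_2-C_3+\varepsilon_Y .
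\]
With $(\gamma_1,\gamma_2,\gamma_3)=(1,1,-1)$, we have
\[
\cov(Y_a,A\mid S)=\sum_{i:\,C_i\notin S}\gamma_i ,
\]
and by joint normality $S$ is sufficient in $M$ exactly when this sum is zero.
The sets sufficient in $M$ are thus $\{C_1\}$, $\{C_2\}$ and $\{C_1,C_2,C_3\}$.
The first two are the minimal ones, and their union is not on the list.
Faithfulness is verified in the Appendix.
\end{proof}

In this example the effect of a unit change in $A$ is $3$. Regression adjusting
for $C_1$ alone or for $C_2$ alone returns $3$, but adjusting for both returns
$5/2$. For the diagram, on the other hand, the only sufficient set is
$\{C_1,C_2,C_3\}$, and all three covariates are confounders.

We now return to sufficiency for $G$. In their Section~6, VanderWeele and
Shpitser (2013) also define confounders conditional on a set $L$ of covariates
that will be adjusted for in any case. These are the covariates outside $L$ that
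belong to a set which is minimal among the sufficient sets containing $L$. Our
proof gives the analogue of Property~1 for this definition. It also allows
attention to be restricted to a set $R$ of measured covariates. For graphical
treatments of such constraints, see van der Zander, Li\'skiewicz and Textor
(2019) and Smucler, Sapienza and Rotnitzky (2020).

\begin{proposition}\label{prop:conditional}
Let $L\subseteq R$ be sets of covariates, and let $\mathcal S$ be the family of
sufficient sets $S$ with $L\subseteq S\subseteq R$. If $\mathcal S$ is nonempty,
as it is whenever $\Pa(A)\subseteq R$, then the union of its minimal members is
sufficient.
\end{proposition}

\begin{proof}
The argument given for $\Pa(A)$ shows that $\Pa(A)\cup L$ is sufficient, so
$\mathcal S$ is nonempty if $\Pa(A)\subseteq R$. Now enlarge $K$ to include the
ancestors of the members of $L$. Proposition~\ref{prop:copy} remains true for
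sets $S\supseteq L$. The only change in its proof is that a member of $T$ may
lie in neither $T_A$ nor $T_Y$. It then lies in $T_V$ for some $V\in L$, and so
is recorded in $S'$. Thus $(S',T_A,T_Y)$ and $T$ still determine each other.

It follows that $S\cap K\in\mathcal S$ whenever $S\in\mathcal S$, so the minimal
members of $\mathcal S$ lie in $K$. Their union lies between any one of them and
$K$, and is therefore sufficient.
\end{proof}

\section{Concluding remarks}

Controlling for all confounders works because a causal diagram does not limit
how much a variable may record about its causes. A set that removes confounding
in every model must do so when the exposure and the outcome record their
ancestors, and weak union then lets us condition on those ancestors.
Proposition~\ref{prop:example} marks the limit of this reasoning. A set that
removes confounding only because two biases cancel need not survive such a
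change of model, and the union of two such sets need not remove confounding.

The two devices in our construction are familiar from other settings. Making
irrelevant nodes trivial is usual in completeness proofs [e.g., Shpitser,
VanderWeele and Robins (2010), Theorem~3], and enlarging a state space so that a
node carries the values of other nodes is usual in work on latent variable
models [e.g., Evans (2016)]. We have not seen them combined with weak union to
prove results about adjustment sets.

\section*{Appendix}

\subsection*{Faithfulness in Proposition~\ref{prop:example}}

The only nonadjacent pairs of nodes are pairs of covariates, and conditioning on
$A$ or on $Y$ d-connects any such pair. Independence of two sets implies
independence of each pair of their members given the same conditioning set. It
is therefore enough to show that every partial covariance of two nodes is
nonzero, except that of two covariates given covariates alone.

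Fix the set $S$ of covariates in the conditioning set. All moments below are
conditional on $S$, and $C_i$, $C_j$ denote distinct covariates outside $S$. Put
\[
W=Y-3A,\qquad m=4-|S|,\qquad r=\sum_{k:\,C_k\notin S}\gamma_k ,
\]
so that $m$ and $r$ are integers with $|r|<m$. Then $\var(A)=m$, $\var(W)=m+1$,
$\cov(A,W)=r$ and $\cov(C_i,W)=\gamma_i$. Both $v=\var(Y)=10m+6r+1$ and
$d=m(m+1)-r^2$ are positive. The covariances
\[
\cov(A,Y)=3m+r,\qquad \cov(C_i,A)=1,\qquad \cov(C_i,Y)=3+\gamma_i
\]
are positive, and the formula for conditioning in a normal distribution gives
the remaining ones:
\begin{align*}
\cov(C_i,Y\mid A)&=\gamma_i-r/m,\\
\cov(C_i,C_j\mid A)&=-1/m,\\
\cov(C_i,C_j\mid Y)&=-(3+\gamma_i)(3+\gamma_j)/v,\\
\cov(C_i,A\mid Y)&=\{1+(1-3\gamma_i)m+(3-\gamma_i)r\}/v,\\
\cov(C_i,C_j\mid A,Y)&=-\{1+(1+\gamma_i\gamma_j)m-(\gamma_i+\gamma_j)r\}/d.
\end{align*}
The first three are nonzero because $\gamma_i,\gamma_j=\pm1$ and $|r|<m$. In the
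last two, the expression in braces is an odd integer. The distribution is
therefore faithful.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
\newcommand{\entry}{\par\hangindent=1.5em\hangafter=1\noindent}

\entry \textsc{Acid, S.} and \textsc{de Campos, L. M.} (1996). An algorithm for
finding minimum d-separating sets in belief networks. In \textit{Proc.\ 12th
Conf.\ on Uncertainty in Artificial Intelligence} 3--10.

\entry \textsc{Dawid, A. P.} (1979). Conditional independence in statistical
theory. \textit{J.\ Roy.\ Statist.\ Soc.\ Ser.\ B} \textbf{41} 1--31.

\entry \textsc{Evans, R. J.} (2016). Graphs for margins of Bayesian networks.
\textit{Scand.\ J.\ Stat.} \textbf{43} 625--648.

\entry \textsc{Greenland, S., Pearl, J.} and \textsc{Robins, J. M.} (1999).
Causal diagrams for epidemiologic research. \textit{Epidemiology} \textbf{10}
37--48.

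\entry \textsc{Guo, F. R., Lundborg, A. R.} and \textsc{Zhao, Q.} (2022).
Confounder selection: Objectives and approaches. arXiv:2208.13871.

\entry \textsc{Lauritzen, S. L.} (1996). \textit{Graphical Models}. Oxford
Univ.\ Press, New York.

\entry \textsc{Lauritzen, S. L., Dawid, A. P., Larsen, B. N.} and
\textsc{Leimer, H.-G.} (1990). Independence properties of directed Markov
fields. \textit{Networks} \textbf{20} 491--505.

\entry \textsc{Pearl, J.} (1995). Causal diagrams for empirical research (with
discussion). \textit{Biometrika} \textbf{82} 669--710.

\entry \textsc{Richardson, T. S., Robins, J. M.} and \textsc{Wang, L.} (2018).
Discussion of ``Data-driven confounder selection via Markov and Bayesian
networks'' by H\"aggstr\"om. \textit{Biometrics} \textbf{74} 403--406.

\entry \textsc{Robins, J. M.} and \textsc{Morgenstern, H.} (1987). The
foundations of confounding in epidemiology. \textit{Comput.\ Math.\ Appl.}
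\textbf{14} 869--916.

\entry \textsc{Shpitser, I., VanderWeele, T. J.} and \textsc{Robins, J. M.}
(2010). On the validity of covariate adjustment for estimating causal effects.
In \textit{Proc.\ 26th Conf.\ on Uncertainty in Artificial Intelligence}
527--536. arXiv:1203.3515.

\entry \textsc{Smucler, E., Sapienza, F.} and \textsc{Rotnitzky, A.} (2020).
Efficient adjustment sets in causal graphical models with hidden variables.
arXiv:2004.10521.

\entry \textsc{Tian, J., Paz, A.} and \textsc{Pearl, J.} (1998). Finding minimal
d-separators. Technical Report R-254, Univ.\ California, Los Angeles.

\entry \textsc{van der Zander, B., Li\'skiewicz, M.} and \textsc{Textor, J.}
(2019). Separators and adjustment sets in causal graphs: Complete criteria and
an algorithmic framework. \textit{Artificial Intelligence} \textbf{270} 1--40.

\entry \textsc{VanderWeele, T. J.} and \textsc{Shpitser, I.} (2011). A new
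criterion for confounder selection. \textit{Biometrics} \textbf{67} 1406--1413.

\entry \textsc{VanderWeele, T. J.} and \textsc{Shpitser, I.} (2013). On the
definition of a confounder. \textit{Ann.\ Statist.} \textbf{41} 196--220.
arXiv:1304.0564.
\par\endgroup

\end{document}
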